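# ORDER ESTIMATION UNDER NONSTATIONARITY: AUTOREGRESSIVE MODELS WITH A GROWING NUMBER OF CANDIDATE LAGS

Claude

*Autonomous unpublished manuscript*

The order of a univariate autoregression is estimated from $T$ observations by minimizing an information criterion over $0\le p\le P(T)$. The errors are martingale differences with a bounded conditional moment of order $\alpha>2$. For nonexplosive models whose average conditional error variance stays away from zero, we prove strong consistency whenever $P(T)=o(T)$ and the penalty is $o(T)$ but grows faster than $\log\log T$. If the conditional variances themselves stay away from zero, then $\limsup P(T)/T<1/2$ suffices, and explosive roots are admitted when $\alpha>4$. For criteria of the BIC form, $o(T)$ cannot be replaced by a positive fraction of $T$ in the first statement, and $1/2$ cannot be increased in the second.

*AMS subject classifications.* Primary 62M10; secondary 62F12, 60G42, 60B20.

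*Key words and phrases.* Order estimation, strong consistency, information criteria, unit roots, explosive roots, random Hankel matrices.

**1. Introduction.** An order estimator based on an information criterion requires two choices, a penalty $C(T)$ per parameter and a largest candidate order $P$. For stationary autoregressions and fixed $P$, Hannan and Quinn (1979) located the boundary of strong consistency at $C(T)=2\log\log T$. Pötscher (1989, Theorem 3.1) proved strong consistency with arbitrary unit roots and a time-dependent error variance, for fixed $P$ and $\log T\ll C(T)\ll T$. He left three questions open: whether $\log T$ can be lowered to $\log\log T$, whether one penalty can serve for explosive and nonexplosive roots together, and how fast $P$ may grow.

There has been progress on the first two questions, with $P$ fixed. Wei (1992) treated BIC, that is $C(T)=\log T$, for nonexplosive models; see also Huang (1990). The closest work to ours is Nielsen (2006), which also covers vector processes. For models without deterministic terms, with conditional variances bounded away from zero and more than four moments, he allows arbitrary roots if $C(T)\gg(\log T\log\log T)^{1/2}$. He reaches $\log\log T$ when there is no unit root or only a simple root at $1$, and states the general case as an open problem.

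On the third question, the stationary theory lets the number of lags be a power of $\log T$ or a fractional power of $T$; see An, Chen and Hannan (1982), Hannan and Kavalieris (1986) and Jirak (2012). Huang and Guo (1990) dispense with a known order bound in nonstationary ARMAX systems by means of a slowly growing search range. Huang, Ing and Tsay (2025) obtain consistency in probability for a thresholding procedure with general unit roots, exogenous regressors and $o(T^{1/2})$ lags.

This paper treats the three questions together. Under exactly the assumptions of Pötscher's Theorem 3.1, we replace fixed $P$ by any $P(T)=o(T)$ and $\log T$ by $\log\log T$. If the conditional variances stay away from zero, $P(T)$ may be any fraction of $T$ below one half. Explosive roots are then covered too, with the same penalties if $\alpha>4$ and with a suitable power of $T$ otherwise. We also give an explicit sufficient multiple of $\log\log T$, which is best possible for i.i.d. errors.

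Section 2 contains three lemmas on lagged martingale differences. Section 3 gives the consistency theorem and its converses, and Section 4 comments on method and scope. The proofs are collected in the Appendix.

**2. Lagged martingale differences.** Let $(u_t)_{t\ge1}$ be a martingale difference sequence for a filtration $(\mathscr F_t)$. Put $u_t=0$ for $t\le0$, and write

$$\sigma_t^2=E(u_t^2|\mathscr F_{t-1}),\qquad \bar\sigma^2=\limsup_t\sigma_t^2,\qquad u_T^*=\max_{t\le T}|u_t|,\qquad \ell_T=\log\log T .$$

Limits and order symbols hold almost surely, and "eventually" means for all $T\ge T(\omega)$, almost surely. The letters $c$ and $A$ denote positive finite quantities that may depend on $\omega$ and change from line to line, but do not depend on $T$. We use the following conditions.

(1) $\sup_tE(|u_t|^\alpha|\mathscr F_{t-1})<\infty$ for some $\alpha>2$.

(2) $\liminf T^{-1}\sum_{t\le T}\sigma_t^2>0$.

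(3) $\liminf\sigma_t^2>0$.

Let $N_a(s,n)$ be the number of $t\in[s,n]$ with $\sigma_t\ge a$, and set

$$\tau=\lim_{a\downarrow0}\liminf_{T\to\infty}N_a(1,T)/T .$$

Under (1), condition (2) is equivalent to $\tau>0$. Condition (3) gives $\tau=1$.

For a given $k$, put $x_t=(u_t,\dots,u_{t-k+1})'$ and

$$G_k(s,n)=\sum_{t=s+k-1}^nx_tx_t',\qquad R_k(s,n)=\min_{b\in\mathbb R^k}\sum_{t=s+k}^n(u_t-b'x_{t-1})^2 .$$

Both depend only on $u_s,\dots,u_n$. When $k$ is proportional to $T$, the smallest eigenvalue of $G_k/T$ tends to zero in probability even for Gaussian white noise [Onatski and Kargin (2024)]. The first lemma, which is our main tool, shows that the determinant and the residual sum of squares nevertheless keep their natural size.

LEMMA 2.1. *Assume* (1), *and fix $0<\varepsilon\le1$ and $r>0$. There is an $A$ such that eventually*

$$\det G_k(s,n)\ge T^k\Big(\frac{aL}{2T}\Big)^{Ak},\qquad R_{k-1}(s,n)\ge T\Big(\frac{aL}{2T}\Big)^{AT/L}$$

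*hold simultaneously for all $1\le s\le n\le T$, $k\ge1$, $L\ge T^{3/4}$ and $a\in\{1,\frac12,\frac14,\dots\}$ satisfying $a\ge(\log T)^{-r}$ and*

$$N_a(s,n)\ge(2+\varepsilon)k+L .$$

No independence is assumed, and the errors may be discrete. For somewhat fewer lags the smallest eigenvalue can be controlled as well.

LEMMA 2.2. *Assume* (1) *and put $k_T=\lfloor T/(\log T)^7\rfloor$. Uniformly in $1\le s\le n\le T$ and $1\le k\le k_T$,*

$$\lambda_{\min}(G_k(s,n))\ge\sum_{t=s}^n\sigma_t^2-o(T).$$

For a sample period $P<t\le T$, put

$$S=\sum_{t=P+1}^T\sigma_t^2,\qquad \gamma_j=\sum_{t=P+1}^Tu_tu_{t-j},\qquad\gamma=(\gamma_1,\gamma_2,\dots)'.$$

LEMMA 2.3. *Assume* (1). *The following hold uniformly in $0\le P\le T$.*

(a) *If $b=(b_j)_{j\ge1}$ is a fixed summable sequence with $\sum b_j^2=1$, then $(b'\gamma)^2\le(2\bar\sigma^2S+o(T))\ell_T$.*

(b) *For every $\varepsilon>0$ there is a finite $k_0(\omega)$ such that eventually $\sum_{j\le k}\gamma_j^2\le\varepsilon kT\ell_T$ for all $k\ge k_0$.*

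**3. Autoregressive models.** Let $B$ be the backshift operator and suppose that

$$\varphi(B)y_t=u_t\quad(t\ge1),\qquad\varphi(z)=1-\beta_1z-\dots-\beta_{p_0}z^{p_0},\tag{3.1}$$

where $\varphi$ has degree exactly $p_0\ge0$ and the starting values are $\mathscr F_0$-measurable. We call the model *explosive* if $\varphi$ has at least one zero inside the unit circle. Zeros on the circle may have any location and multiplicity.

Let $P=P(T)$ satisfy $p_0\le P(T)<T$ eventually. For $0\le p\le P$, let $\mathrm{RSS}(p)$ be the residual sum of squares from regressing $y_t$ on $y_{t-1},\dots,y_{t-p}$ over $P<t\le T$, and put $\hat\sigma_T^2(p)=\mathrm{RSS}(p)/(T-P)$. As in Pötscher (1989), $\hat p_T(1)$ and $\hat p_T(2)$ are arbitrary minimizers over $0\le p\le P$ of

$$\log\hat\sigma_T^2(p)+pC(T)/T\qquad\text{and}\qquad\hat\sigma_T^2(p)+pC(T)/T,$$

respectively, with $\log0=-\infty$. Both $P(T)$ and $C(T)\ge0$ may be random.

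THEOREM 3.1. *Assume* (1), (2) *and $C(T)/T\to0$. If the model is explosive, assume also* (3) *and*

$$(u_T^*)^4/(TC(T))\to0 .\tag{3.2}$$

(a) *We have $\hat p_T(1)=p_0$ eventually if*

$$\limsup\frac{P(T)}T<\frac\tau2\qquad\text{and}\qquad\liminf\frac ST\,\frac{C(T)}{\log\log T}>2\bar\sigma^2 .$$

(b) *We have $\hat p_T(2)=p_0$ eventually if*

$$\limsup\frac{P(T)}T<\tau\qquad\text{and}\qquad\liminf\frac{T-P(T)}T\,\frac{C(T)}{\log\log T}>2\bar\sigma^2 .$$

REMARK 1. The conditions on $P$ imply $\liminf S/T>0$, so both lower bounds on the penalty hold if $C(T)/\log\log T\to\infty$. Every $P(T)=o(T)$ is admissible under (2), and under (3) the condition in (a) reads $\limsup P(T)/T<1/2$. If $\sigma_t^2$ has a positive limit and $P(T)/T\to\kappa<1/2$, the penalty condition in (a) becomes

$$\liminf C(T)/\log\log T>2/(1-\kappa).\tag{3.3}$$

REMARK 2. By the Borel–Cantelli lemma, (1) gives $u_T^*=o(T^\theta)$ for each $\theta>1/\alpha$. Hence (3.2) is automatic if $\alpha>4$. For $2<\alpha\le4$ it holds with $C(T)=T^\delta$, where $4/\alpha-1<\delta<1$. For example, under (1) with $\alpha>4$ and (3), BIC is strongly consistent with $P(T)=\lfloor0.49T\rfloor$ for every $\varphi$.

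Theorem 3.1 is a consequence of the following bounds. Put $Q_p=\mathrm{RSS}(p_0)-\mathrm{RSS}(p)$. Let $\chi_T=(u_T^*)^4/T$ if the model is explosive and $\chi_T=0$ otherwise.

THEOREM 3.2. *Assume* (1), (2) *and $\limsup P(T)/T<\tau$. If the model is explosive, assume also* (3). *Let $\varepsilon>0$.*

(a) $\mathrm{RSS}(p_0)=S+o(T)$, *and eventually $\mathrm{RSS}(p)-\mathrm{RSS}(p_0)\ge cT$ for $p<p_0$.*

(b) *For each fixed $p>p_0$, eventually $Q_p\le(p-p_0)(2\bar\sigma^2+\varepsilon)\ell_T+A\chi_T$ whenever $p\le P$.*

(c) *There is a finite $p_1(\omega)$ such that eventually $Q_p\le p(\varepsilon\ell_T+A\chi_T)$ for all $p_1\le p\le P$.*

(d) *If $\limsup P(T)/T<\tau/2$, then eventually $\mathrm{RSS}(P)\ge cT$.*

The next theorem shows that the fraction $1/2$, the range $o(T)$ and the constant in (3.3) cannot be improved.

THEOREM 3.3. *Let $P(T)$ and $C(T)$ be nonrandom, let the starting values be zero, and let the errors generate the filtration.*

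(a) *Suppose the errors are i.i.d. standard normal and $T/2\le P(T)<T-p_0$ infinitely often. Then, for every $\varphi$ and every penalty, $\hat p_T(1)\ne p_0$ infinitely often a.s.*

(b) *Suppose $P(T)\le T/2$, $\limsup P(T)/T>0$, $C(T)\to\infty$ and $C(T)/T\to0$. There are independent bounded errors satisfying* (1) *and* (2) *for which $\hat p_T(1)$ is inconsistent when $\varphi=1$, and $\hat p_T(2)$ is inconsistent when $\varphi(z)=1-z/2$.*

(c) *Suppose the errors are i.i.d., nondegenerate and satisfy* (1), *with $\alpha>4$ if the model is explosive. If $P(T)>p_0$, $P(T)/T\to\kappa<1$ and $\limsup C(T)/\log\log T<2/(1-\kappa)$, then $\hat p_T(1)\ne p_0$ infinitely often a.s.*

**4. Complementary remarks.** Several devices in the proofs are borrowed. The link between recursive least squares and determinant ratios is that of Lai and Wei (1982). The separation into stable, unit-root and explosive components follows Lai and Wei (1983), Chan and Wei (1988) and Nielsen (2006); fourth moments enter in the last paper for the same reason as in (3.2). Gaussian mixtures of supermartingales are used as in de la Peña, Klass and Lai (2004). The count of two observations per lag has an exact algebraic counterpart in shift-register synthesis [Massey (1969)].

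Two further steps carry the analysis to lags of order $T$. The first is recursion (A.7), which compares Hankel determinants of consecutive sizes. The second is (A.15), which turns a determinant bound into a bound on the Fourier coordinates of the least-squares estimator. This takes the place of a bound on the smallest eigenvalue.

We do not claim that $\tau/2$ is optimal for each $\tau<1$. Subset autoregressions, vector processes and exogenous regressors are not treated. Neither are the penalties of order $T$ or larger that Pötscher (1989) allows in purely explosive models.

## APPENDIX

*Conventions and tools.* We may take $\alpha\le4$ and assume $E(|u_t|^\alpha|\mathscr F_{t-1})\le\mu^\alpha$ for a constant $\mu\ge1$. Indeed, multiplying $u_t$ by the indicator of this predictable event leaves the whole sequence unchanged on a set whose probability tends to 1 as $\mu\to\infty$. Conditions (2) and (3) enter only through pathwise consequences, which hold for the original sequence. Probability bounds are derived for nonrandom indices and then summed, so random $P(T)$ is covered.

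Fix $\theta\in(1/\alpha,1/2)$. The Borel–Cantelli lemma and the martingale strong law [Chow (1965)] give, for fixed $j\ge1$,

$$u_T^*=o(T^\theta),\qquad\sum_{t\le T}(u_t^2-\sigma_t^2)=o(T^{2\theta}),\qquad\sum_{t\le T}u_tu_{t-j}=o(T).\tag{A.1}$$

Let $u_{(j)}=(u_{t-j})_{P<t\le T}$ and $u=u_{(0)}$; lags of other processes are denoted likewise. By (A.1), for fixed $i,j$ and uniformly in $P$,

$$u_{(i)}'u_{(j)}=S\,1\{i=j\}+o(T).\tag{A.2}$$

For square integrable martingale differences $\xi_t$, put $V_n=\sum_{t\le n}\{\xi_t^2+E(\xi_t^2|\mathscr F_{t-1})\}$. Since $e^{x-x^2/2}\le1+x+x^2/2$, the process $\exp(\sum_{t\le n}\xi_t-V_n/2)$ is a supermartingale [Bercu and Touati (2008)]. Rescaling gives

$$\Pr\Big(\Big|\sum_{t\le n}\xi_t\Big|\ge x,\ V_n\le v\Big)\le2e^{-x^2/(2v)}.\tag{A.3}$$

Suppose that $\exp(h'M_n-h'V_nh/2)$ is a supermartingale starting at 1 for each vector $h$, with matrices $V_n\ge0$, and let $D>0$ be nonrandom. Integrating over $h\sim N(0,D^{-1})$ and applying the maximal inequality gives, with probability at least $1-e^{-x}$,

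$$M_n'(V_n+D)^{-1}M_n\le\log\det(I+D^{-1}V_n)+2x\quad\text{for all }n.\tag{A.4}$$

For an interval $J\subset[1,T]$ put $F(J)=\sup_{|z|=1}|\sum_{t\in J}u_tz^t|^2$. By Bernstein's inequality for polynomials, $F(J)$ is at most four times the maximum over $8T$ equispaced points. Applying (A.3) to real and imaginary parts gives

$$\Pr\Big(F(J)>xv,\ \sum_{t\in J}(u_t^2+\sigma_t^2)\le v\Big)\le32Te^{-x/16},\tag{A.5}$$

also conditionally on the past before $J$. In particular $\max_JF(J)=O(T\log T)$.

Besides Burkholder's inequality and Hoeffding's lemma, we use two further results.

- A martingale with increments bounded by $b$ and predictable variation $\langle M\rangle$ satisfies $\Pr(|M_n|\ge x\text{ and }\langle M\rangle_n\le v\text{ for some }n)\le2\exp\{-x^2/(2v+2bx)\}$ [Freedman (1975)].
- For a sum of $n$ symmetric $k\times k$ martingale differences of norm at most $b$, the largest eigenvalue exceeds $x$ with probability at most $k\exp\{-x^2/(8nb^2)\}$ [Tropp (2012, Theorem 7.1)].

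PROOF OF LEMMA 2.1. Fix $T,s,a,L$, and call $t$ *good* if $\sigma_t\ge a$. Put $\lambda=e^{-T^2}$, $\Lambda=2\mu^2T$ and

$$D_k(n)=\det(\lambda I+G_k(s,n)),\qquad\Delta_k(n)=k\log\Lambda-\log D_k(n),$$

with $D_0=1$. By (A.1), eventually all diagonal entries of these matrices are at most $\Lambda$. Hence $0\le\Delta_k(n)\le2kT^2$.

Define $\tilde R_k(n)$ like $R_k(s,n)$, with $\lambda\|b\|^2$ added to the objective. The Schur complement and the least-squares recursion give

$$D_{k+1}(n)=D_k(n-1)\{\lambda+\tilde R_k(n)\},\qquad\tilde R_k(n)=\sum_{t=s+k}^nw_te_t^2 .\tag{A.6}$$

Here $e_t$ is $u_t$ minus its one-step ridge prediction, and $w_t=D_k(t-2)/D_k(t-1)\in(0,1]$ is $\mathscr F_{t-1}$-measurable.

*Step 1: prediction errors are often large.* Let $t$ be good and $\xi$ be $\mathscr F_{t-1}$-measurable. In conditional norms, $\|u_t-\xi\|_2\ge\max(a,|\xi|)$, and therefore $\|u_t-\xi\|_\alpha\le(2\mu/a)\|u_t-\xi\|_2$. Hölder's inequality yields

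$$\Pr(|e_t|>a/2\mid\mathscr F_{t-1})\ge\pi_a:=\{3a^2/(16\mu^2)\}^{\alpha/(\alpha-2)}.$$

For an interval $J\subset[s+k,T]$ and an integer $0\le h\le3T^3$, let $\mathcal T$ consist of the good $t\in J$ with $w_t\ge e^{-h}$. Membership in $\mathcal T$ is predictable, so

$$E\exp\sum_{t\in\mathcal T}\big[(1-e^{-1})\pi_a-1\{|e_t|>a/2\}\big]\le1 .$$

Thus, except with probability $\exp(-\pi_aT^{1/3}/8)$, the following holds:

(∗) If $|\mathcal T|\ge T^{1/3}$, then $|e_t|>a/2$ for at least $\pi_a|\mathcal T|/2$ elements of $\mathcal T$.

There are polynomially many choices of $(s,k,a,J,h)$, and $1/\pi_a$ is bounded by a power of $\log T$. So (∗) eventually holds for all of them. The rest of the proof is deterministic.

*Step 2: induction on $k$.* Define $\delta$ by $(1-\delta)^{-1}=1+\varepsilon/2$. Choose $0<\eta\le1/2$ such that

$$\{(1+\eta)/(1-\eta)\}^{13}\le(1+\varepsilon)/(1+\varepsilon/2).$$

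Put

$$g(k,n)=N_a(s,n)-(2+\varepsilon)k,\qquad f(x)=(L/x)^{12},\qquad H=\log\frac{16e\Lambda}{a^2\pi_a\delta\eta L}.$$

Then $0\le H\le A\log(2T/(aL))$. We claim that

$$\Delta_k(n)\le k\{H+f(g(k,n))\}\quad\text{whenever }n\le T\text{ and }g(k,n)>0 .$$

This is clear for $k=0$. Assume it for $k$, and let $g=g(k+1,n)>0$. If $g\le T^{1/2}$, then $f(g)\ge T^3$ and the crude bound on $\Delta_{k+1}$ suffices.

Otherwise put $m=\lfloor\eta g\rfloor$ and $q=(1+\varepsilon/2)/m$. Choose $n_0$ so that $(n_0,n]$ contains exactly $m$ good times. Then $n_0\ge s+k$, and

$$X:=\sum_{n_0<t\le n}\log(1/w_t)=\Delta_k(n_0-1)-\Delta_k(n-1).$$

By Markov's inequality, at least $\delta m$ of these good times satisfy $\log(1/w_t)\le qX$. Applying (∗) with $h=\lceil qX\rceil$ gives $\tilde R_k(n)\ge a^2\pi_a\delta m\,e^{-qX-1}/8$. Since $m\ge\eta g/2$ and $\log(L/g)\le f(g)$,

$$\log(\Lambda/\tilde R_k(n))\le H+f(g)+qX .$$

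Together with (A.6), this yields

$$\Delta_{k+1}(n)\le(1-q)\Delta_k(n-1)+q\Delta_k(n_0-1)+H+f(g).\tag{A.7}$$

With $g_1=g+1+\varepsilon$ we have $g(k,n-1)\ge g_1$ and $g(k,n_0-1)\ge g_1-m$. Since $f$ is convex and decreasing, the choice of $\eta$ gives

$$q\{f(g_1-m)-f(g_1)\}\le(1+\varepsilon/2)|f'((1-\eta)g)|\le(1+\varepsilon)|f'((1+\eta)g)|\le f(g)-f(g_1).$$

Hence $(1-q)f(g_1)+qf(g_1-m)\le f(g)$, and (A.7) completes the induction.

*Step 3: removal of $\lambda$.* Suppose $g(k,n)\ge L$, so that $\Delta_k(n)\le k(H+1)$. The product of the $k-1$ largest eigenvalues of $\lambda I+G_k$ is at most $e\Lambda^{k-1}$, because the trace is at most $k\Lambda$. The smallest eigenvalue is therefore at least $\Lambda e^{-1-k(H+1)}$. This exceeds $2\lambda$, since $kH=O(T\log T)$. Consequently

$$G_k\ge(\lambda I+G_k)/2,\qquad\det G_k\ge2^{-k}D_k(n),\qquad R_{k-1}(s,n)\ge\tilde R_{k-1}(n)/2 .$$

The determinant bound follows. For the other bound, use the inequality preceding (A.7) with $k-1$ in place of $k$. There $q\le4/(\eta L)$, and $X\le k(H+2^{12})$ by the claim. □

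PROOF OF LEMMA 2.2. Passing to principal submatrices, we may take $k=k_T$. Cut $[1,T]$ into blocks $J_i$ of length $m=\lfloor T/(\log T)^6\rfloor$. Let $Y_i$ be the matrix $G_k$ formed from block $J_i$, let $S_i=\sum_{t\in J_i}\sigma_t^2$, and let $E_i$ denote expectation given the past before $J_i$. The matrix $E_iY_i$ is diagonal, with entries at least $E_iS_i-\mu^2k$.

Parseval's identity gives $\|Y_i\|\le F(J_i)$. Put $\tilde Y_i=Y_i1\{F(J_i)\le m(\log T)^2\}$. By Markov's inequality and (A.5) with $v=m(\log T)^{1/2}$, the conditional probability of truncation tends to zero uniformly. For a unit vector $b$, Burkholder's inequality bounds the conditional $L^{\alpha/2}$ norm of $b'Y_ib$ by a constant times $m$. Hölder's inequality then gives $\|E_i(Y_i-\tilde Y_i)\|=o(m)$.

Thus $U_i=S_iI-\tilde Y_i$ satisfies $E_iU_i\le o(m)I$ and $\|U_i\|\le2m(\log T)^2$. For any run of consecutive blocks, Tropp's inequality gives

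$$\Pr\Big(\lambda_{\max}\Big(\sum(U_i-E_iU_i)\Big)>T(\log T)^{-1/4}\Big)\le T\exp\{-(\log T)^{3/2}/128\}.$$

This is summable over runs and over $T$. Finally, $G_k(s,n)\ge\sum_{J_i\subset[s,n]}\tilde Y_i$, and the incomplete blocks contribute at most $2\mu^2m=o(T)$ to $\sum\sigma_t^2$. □

PROOF OF LEMMA 2.3. (a) Put $v_t=\sum_jb_ju_{t-j}$ and $\xi_t=u_tv_t$, so that $\sup_tE|\xi_t|^\alpha<\infty$. Approximating $b$ in $\ell^1$ by finite sequences and using (A.2), we get $\sum_{P<t\le T}v_t^2=S+o(T)$ uniformly in $P$. The conditional variances of $\xi_t$ over this period therefore sum to at most $\bar\sigma^2S+o(T)$.

Let $M_n$ be the partial sums of the conditionally centered variables $\xi_t1\{|\xi_t|\le t^\theta\}$. Since $\sum t^{-1/2-\theta(\alpha-1)}<\infty$, Kronecker's lemma gives $M_n-\sum_{t\le n}\xi_t=o(n^{1/2})$.

Fix $\delta>0$. Apply Freedman's inequality to $M_n-M_s$, $n\le2^i$, with $x^2=2(1+\delta)v\log i$. Here $s\le2^i$ and $0<v\le(4\mu^4+\delta)2^i$ run through grids of mesh $\delta2^i$. The number of grid points is bounded, and each probability is $O(i^{-1-\delta/2})$.

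Now let $2^{i-1}<T\le2^i$, and let $s$ be the last grid point not exceeding $P$. Eventually

$$(M_T-M_s)^2\le2(1+\delta)(\bar\sigma^2S+A\delta T)\log i,\qquad(M_P-M_s)^2\le A\delta T\log i,$$

with $A$ independent of $\delta\le1$. Since $\log i\sim\ell_T$, letting $\delta\downarrow0$ proves (a).

(b) Put $M_n=\sum_{t\le n}u_tx_{t-1}\in\mathbb R^k$. Then $(\gamma_1,\dots,\gamma_k)'=M_T-M_P$, and $\gamma_j=0$ for $j\ge T$. It therefore suffices to bound $\max_{n\le T}\|M_n\|^2$ when $T=2^i$ and $k\le T$ is a power of 2.

Write $\Gamma_k=\sum_{t\le T}x_{t-1}x_{t-1}'$ and $\zeta_t=u_t^21\{|u_t|>K\}$, where $K$ satisfies $2\mu^{2+\alpha}K^{2-\alpha}\le\varepsilon$. Then

$$V:=\sum_{t\le T}(u_t^2+\sigma_t^2)x_{t-1}x_{t-1}'\le(K^2+\mu^2)\Gamma_k+\sum_{t\le T}\zeta_tx_{t-1}x_{t-1}' .$$

Eventually $\operatorname{tr}\Gamma_k\le2\mu^2kT$ for all $k$. By Burkholder's inequality, the martingale

$$k^{-1}\sum_{t\le T}\{\zeta_t-E(\zeta_t|\mathscr F_{t-1})\}\|x_{t-1}\|^2$$

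has absolute moment of order $\alpha/2$ equal to $O(T)$, uniformly in $k$. It exceeds $\varepsilon T$ with probability $O(T^{1-\alpha/2})$, which is summable over our pairs $(T,k)$. So the second term in the bound for $V$ eventually has trace at most $2\varepsilon kT$.

For a fixed power of two $m$, (A.2) gives $\|\Gamma_m\|\le2\mu^2T$ eventually. For $k\ge m$, each diagonal $m\times m$ block of $\Gamma_k$ is at most $\Gamma_m$. The norm of a nonnegative definite matrix is at most the sum of the norms of its diagonal blocks, so $\|\Gamma_k\|\le2\mu^2Tk/m$. Choosing $m$ large gives $\|V\|\le3\varepsilon kT$ for all $k\ge m$.

Apply (A.4) with $D=3\varepsilon kTI$ and $x=3\log i$. The exceptional probabilities are again summable, and

$$\|M_n\|^2\le2\operatorname{tr}V+36\varepsilon kT\log i .$$

Since $\operatorname{tr}V=O(kT)$ and $\varepsilon$ is arbitrary, (b) follows. □

PROOF OF THEOREM 3.1. We use Theorem 3.2. Its part (a) and $C(T)=o(T)$ exclude $p<p_0$. The hypotheses give $\ell_T=O(C(T))$ and $\chi_T=o(C(T))$. For $p>p_0$,

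$$\log\hat\sigma_T^2(p_0)-\log\hat\sigma_T^2(p)\le Q_p/\mathrm{RSS}(p).$$

By (d), and (c) with $\varepsilon$ small, the right side is eventually below $(p-p_0)C(T)/T$ for all $p>\max(p_1,2p_0)$. For the finitely many remaining $p$, parts (a) and (b) give $\mathrm{RSS}(p)=S+o(T)$. The same inequality then follows from (b) and the penalty condition. This proves the assertion for $\hat p_T(1)$.

For $\hat p_T(2)$, replace $Q_p/\mathrm{RSS}(p)$ by $Q_p/(T-P)$. Part (d) is not needed. □

PROOF OF THEOREM 3.2. *Preliminaries.* Put $s=P+p_0+1$. Since $\limsup P/T<\tau$, there is an $a_0(\omega)\in\{1,\frac12,\dots\}$ such that eventually

$$N_{a_0}(s,\lfloor(1-c)T\rfloor)\ge cT .\tag{A.8}$$

In particular $S\ge cT$.

Suppose $\varphi_*(B)z_t=u_t$ for a factor $\varphi_*$ of $\varphi$, and let $Z$ have rows $(z_{t-1},\dots,z_{t-k})$, $P<t\le n$, where $k\le P$. The filter $\varphi_*(B)$ is bounded on $\ell^2$ and maps the entries of $Zb$ to $b'x_{t-1}$. Hence

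$$Z'Z\ge c\,G_k(s,n-1).\tag{A.9}$$

Factor $\varphi=\varphi_{\rm s}\varphi_{\rm u}\varphi_{\rm e}$ according to the zeros outside, on and inside the unit circle, each factor having constant term 1. Let $d_{\rm u},d_{\rm e}$ be the degrees of the last two factors, and $d=d_{\rm u}+d_{\rm e}$. Define $y^{\rm s}=(\varphi/\varphi_{\rm s})(B)y$, and $y^{\rm u},y^{\rm e}$ likewise. Let $W_{\rm u}$ be spanned by $y^{\rm u}_{(1)},\dots,y^{\rm u}_{(d_{\rm u})}$, define $W_{\rm e}$ similarly, and put $W=W_{\rm u}+W_{\rm e}$.

Let $Z_p=(y_{(1)},\dots,y_{(p)})$. Orthogonal projections are denoted by $\Pi$, with $\Pi_p=\Pi_{Z_p}$. For $p\ge p_0$, partial fractions show that the column space of $Z_p$ is the sum of $W$ and the column space of $X=(y^{\rm s}_{(1)},\dots,y^{\rm s}_{(p-d)})$. With $\tilde X=(I-\Pi_W)X$,

$$Q_p=\|\Pi_pu\|^2-\|\Pi_{p_0}u\|^2,\qquad\|\Pi_pu\|^2=\|\Pi_Wu\|^2+\|\Pi_{\tilde X}u\|^2 .\tag{A.10}$$

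Lemmas A.1 and A.2 below rely only on these preliminaries and on Section 2.

Take $r$ from Lemma A.1 and suppose first that $p\le T/(\log T)^{r+7}$. Write $1/\varphi_{\rm s}(z)=\sum_{i\ge0}\psi_iz^i$, with $\psi_i=0$ for $i<0$. The $\psi_i$ decay geometrically, and $y^{\rm s}_{(j)}-\sum_i\psi_iu_{(j+i)}$ is bounded in $\ell^1$ uniformly in $j\le P$. Let $\Psi$ have rows $(\psi_{i-j})_{i\ge1}$ for $1\le j\le p-d$.

Lemma A.1 and Minkowski's inequality give $\|\Pi_WX\|^2=o(T)$. They also bound each squared entry of $X'\Pi_Wu$ by $A\{(\log T)^{2r}+T\chi_T\}$. Each entry of $X'u-\Psi\gamma$ is $O(u_T^*)$. Therefore, uniformly in this range of $p$,

$$\|\tilde X'\tilde X-X'X\|=o(T),\qquad\|\tilde X'u-\Psi\gamma\|^2\le pT\{o(1)+A\chi_T\}.\tag{A.11}$$

By (A.8), (A.9) and Lemma 2.2, it follows that $\lambda_{\min}(\tilde X'\tilde X)\ge cT$.

*Part* (c). For $p\ge k_0$, Lemma 2.3(b) gives

$$\|\Psi\gamma\|\le\sum_i|\psi_i|\{\varepsilon(p+i)T\ell_T\}^{1/2}\le A(\varepsilon pT\ell_T)^{1/2},$$

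with $A$ independent of $\varepsilon$. By (A.10), $Q_p\le\|\tilde X'u\|^2/(cT)$, so (A.11) proves (c) in the present range. Lemma A.2 covers all larger $p$.

*Part* (b). For fixed $p$, (A.2) gives $X'X=S\Psi\Psi'+o(T)$, and Lemma 2.3 gives $\|\Psi\gamma\|^2=O(T\ell_T)$. Thus

$$\|\Pi_{\tilde X}u\|^2=S^{-1}\gamma'\Psi'(\Psi\Psi')^{-1}\Psi\gamma+o(\ell_T)+O\big(\chi_T+(\chi_T\ell_T)^{1/2}\big).$$

The row spaces of $\Psi$ increase with $p$, by one dimension at each step. Hence there are fixed orthonormal, geometrically decaying sequences $b^{(1)},b^{(2)},\dots$ such that

$$Q_p=S^{-1}\sum_{i=1}^{p-p_0}(b^{(i)\prime}\gamma)^2+o(\ell_T)+O\big(\chi_T+(\chi_T\ell_T)^{1/2}\big).\tag{A.12}$$

Lemma 2.3(a) now gives (b).

*Part* (a). Since $\chi_T=o(T)$, the preceding estimates and Lemma A.1 give $\|\Pi_{p_0}u\|^2=o(T)$. So $\mathrm{RSS}(p_0)=S+o(T)$. For $p<p_0$, with $\beta=(\beta_1,\dots,\beta_{p_0})'$,

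$$\{\mathrm{RSS}(p)-\mathrm{RSS}(p_0)\}^{1/2}\ge\|(I-\Pi_p)Z_{p_0}\beta\|-\|\Pi_{p_0}u\|\ge|\beta_{p_0}|\lambda_{\min}^{1/2}(Z_{p_0}'Z_{p_0})-o(T^{1/2}).$$

The eigenvalue is at least $cT$ by (A.8), (A.9) and Lemma 2.2.

*Part* (d). The residual of the fit of order $P$ is $h(B)y_t$, where $h(0)=1$ and $\deg h\le P$. Applying $\varphi(B)$ gives $h(B)u_t$ for $P+p_0<t\le T$. Hence $\mathrm{RSS}(P)\ge cR_P(p_0+1,T)$. For suitable $a,\varepsilon>0$, eventually

$$N_a(p_0+1,T)\ge(2+\varepsilon)(P+1)+\varepsilon T .$$

Apply Lemma 2.1 with $k=P+1$ and $L=\varepsilon T$. □

PROOF OF THEOREM 3.3. (a) The vector $(y_1,\dots,y_T)$ has a density, and a square Toeplitz determinant is a nonzero polynomial in its entries. For the $T$ in question, $Z_P$ therefore has full row rank and $(y_{(0)},Z_{p_0})$ has full column rank, almost surely. Thus $\mathrm{RSS}(P)=0<\mathrm{RSS}(p_0)$.

(b) Choose $\kappa>0$ and $T_i$ with $P(T_i)\ge\kappa T_i>T_{i-1}$ and $T_{i-1}/T_i\to0$. Put $u_t=0$ for $P(T_i)\le t\le T_i-2$, and let the other $u_t$ be independent random signs. Conditions (1) and (2) hold.

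Let $T=T_i$ be large. If $\varphi=1$, then $\mathrm{RSS}(0)=2$ and $\mathrm{RSS}(1)=1$, so $\hat p_T(1)\ne0$. If $\varphi(z)=1-z/2$, then $\mathrm{RSS}(0)=O(1)$, so $\hat\sigma_T^2(0)<C(T)/T$ and $\hat p_T(2)=0$.

(c) Let $\sigma^2=Eu_t^2$. By Remark 2, $\chi_T\to0$, so (A.12) gives $Q_{p_0+1}=(b'\gamma)^2/S+o(\ell_T)$ with $b=b^{(1)}$. Extend the errors to a two-sided i.i.d. sequence. Then $\xi_t=u_t\sum_jb_ju_{t-j}$ is a stationary ergodic martingale difference sequence with variance $\sigma^4$, and $b'\gamma=\sum_{P<t\le T}\xi_t+O(1)$.

We apply the functional law of the iterated logarithm for such sequences [Heyde and Scott (1973)]. Almost surely, the uniform limit points of the partial-sum process divided by $(2\sigma^4T\ell_T)^{1/2}$ are the absolutely continuous $f$ with $f(0)=0$ and $\int_0^1f'^2\le1$. Taking $f(x)=(x-\kappa)^+/(1-\kappa)^{1/2}$ gives $\limsup Q_{p_0+1}/\ell_T\ge2\sigma^2$. Hence

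$$T\log\frac{\mathrm{RSS}(p_0)}{\mathrm{RSS}(p_0+1)}\ge\frac{TQ_{p_0+1}}{\mathrm{RSS}(p_0)}=\frac{(1+o(1))Q_{p_0+1}}{(1-\kappa)\sigma^2}$$

exceeds $C(T)$ infinitely often. □

LEMMA A.1. *Under the assumptions of Theorem* 3.2 *there are constants $r>0$ and $0<\rho<1$ such that eventually*

$$|v_t|\le A\rho^{T-t}\|v\|\qquad(v\in W_{\rm e},\ P<t\le T),\tag{A.13}$$

*and, for all $j\ge0$ and $k\ge1$,*

$$\|\Pi_Wu_{(j)}\|^2\le A\{(\log T)^r+(T\chi_T)^{1/2}\},\qquad\sum_{j=1}^k\|\Pi_Wu_{(j)}\|^2\le A\{k(\log T)^r+T^{2\theta}\}.$$

PROOF. *Explosive roots.* Suppose $d_{\rm e}\ge1$. Let $Y_t$ be the state vector of $y^{\rm e}$ and $\Phi$ its companion matrix. Under (1) and (3), Theorem 2 of Lai and Wei (1983) states that $\Phi^{-t}Y_t$ converges a.s. to a vector $\xi$ for which $\sum_{i\ge0}\Phi^{-i}\xi\xi'(\Phi^{-i})'$ is a.s. positive definite.

For $v_t=h'Y_{t-1}$, put $\tilde h=(\Phi^{T-1})'h$. Then

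$$v_{T-i}=\tilde h'\Phi^{-i}\big(\Phi^{-(T-1-i)}Y_{T-1-i}\big).$$

This gives $|v_{T-i}|\le A\rho^i\|\tilde h\|$. It also gives $\|v\|\ge c\|\tilde h\|$, because a finite partial sum of the series is already positive definite. This proves (A.13), and hence

$$\|\Pi_{W_{\rm e}}u_{(j)}\|^2\le A\sum_{i\ge0}\rho^iu_{T-i-j}^2 .$$

By (A.1), both asserted bounds hold with $W_{\rm e}$ in place of $W$.

*Unit roots.* Suppose $d_{\rm u}\ge1$, and write $\varphi_{\rm u}(z)=\prod(1-\zeta z)$. An element of $W_{\rm u}$ has the form $v_t=h(B)y^{\rm u}_{t-1}$ with $\deg h<d_{\rm u}$. The Taylor coefficients $q(i)$ of $h/\varphi_{\rm u}$ are a linear combination of the functions $(i/T)^l\zeta^i$, with $l$ less than the multiplicity of $\zeta$. Let $|q|$ be the largest modulus of a coefficient in this combination.

The starting values act as $d_{\rm u}$ additional errors before time 1, so

$$v_t=\sum_{i=1}^{t-1}q(t-1-i)u_i+O(|q|).$$

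Summation by parts and (A.5) give $\max_t|v_t|\le A(T\log T)^{1/2}|q|$.

We next show that $|v'u_{(j)}|\le AT(\log T)^2|q|$ uniformly in $j$. The starting values contribute $O(T|q|)$. For a single basis function, the remaining part is a quadratic form $\sum a_{it}u_iu_t$ with nonrandom coefficients $|a_{it}|\le1$. Its diagonal part is $O(T)$. Its off-diagonal part is $\sum_tu_t\xi_t$, where $\xi_t=\sum_{i<t}(a_{it}+a_{ti})u_i$ is predictable.

Each $\xi_t$ consists of two sums over intervals, with coefficients equal to $\zeta^{\pm i}$ times a monotone weight in $[0,1]$, up to a factor of modulus one. So $\max_t|\xi_t|^2=O(T\log T)$. Apply (A.3) to real and imaginary parts with $x=T(\log T)^2$ and variance bound $T^2(\log T)^2$. The probabilities are summable over $j,P\le T$ and $T$, which proves the bound.

To bound $\|v\|$ from below, put $m=\lfloor k_T/d_{\rm u}\rfloor$ and $g(z)=\prod(1-\zeta^mz^m)$. This real polynomial is divisible by $\varphi_{\rm u}$, and its coefficients have $\ell^1$ norm at most $2^{d_{\rm u}}$. We have $g(B)v_t=(hg/\varphi_{\rm u})(B)u_{t-1}$. The polynomial $hg/\varphi_{\rm u}$ has degree below $k_T$, and its first $m$ coefficients are $q(0),\dots,q(m-1)$. By Lemma 2.2,

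$$\|v\|^2\ge cT\sum_{i<m}q(i)^2\ge cTm(m/T)^{2d_{\rm u}}|q|^2\ge cT^2(\log T)^{-14d_{\rm u}-7}|q|^2 .$$

The middle inequality holds because the Gram matrix of the functions $(i/m)^l\zeta^i$ on $0\le i<m$, divided by $m$, tends to a block-diagonal matrix whose blocks are Hilbert matrices.

Thus $\|\Pi_{W_{\rm u}}u_{(j)}\|^2\le A(\log T)^r$ with $r=14d_{\rm u}+11$. Moreover $\max_t|v_t|=o(\|v\|)$ uniformly on $W_{\rm u}$. By (A.13), the spaces $W_{\rm u}$ and $W_{\rm e}$ are therefore asymptotically orthogonal. Eventually $\Pi_W\le2(\Pi_{W_{\rm u}}+\Pi_{W_{\rm e}})$, and the lemma follows. □

LEMMA A.2. *Under the assumptions of Theorem* 3.2, *for each fixed $r>0$ we have $\|\Pi_pu\|^2=o(p\ell_T)$ uniformly in $T/(\log T)^r\le p\le P$.*

PROOF. Since $\|u\|^2=O(T)$, we may assume $p\le T\ell_T^{-1/2}$. Put $n=T-\lceil p\ell_T^{1/4}\rceil$, so that $n=T-o(T)$. The process $z_t=\varphi_{\rm e}(B)y_t$ is a nonexplosive autoregression and grows at most polynomially. Let $Z$ and $Z_+$ have rows $(z_{t-1},\dots,z_{t-p})$ for $P<t\le n$ and $P<t\le T$, respectively, and let $G=G_{2p}(s,n-1)$. Then

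$$\det Z'Z\ge(cT)^p,\qquad\det(I+TG^{-1})\le A^p,\qquad\det(TI+Z_+'Z_+)\le(AT)^p .\tag{A.14}$$

The first two bounds follow from (A.8), (A.9), Lemma 2.1 with $L$ proportional to $T$, and Hadamard's inequality for $TI+G$.

For the third, the autoregressive equation for $z$ provides a unit triangular matrix $U$, with bounded column norms, such that all but at most $p_0$ columns of $Z_+U$ are lags of $u$. Hadamard's inequality for $U'(TI+Z_+'Z_+)U$ gives the bound $(AT)^pT^{O(1)}$. The last factor can be absorbed because $p\ge\log T$.

Fix an integer $K$, and write $u_t=u_t^{[1]}+u_t^{[2]}+u_t^{[3]}$. The three terms are the conditionally centered parts of $u_t$ on $\{|u_t|\le K\}$, $\{K<|u_t|\le T^\theta\}$ and $\{|u_t|>T^\theta\}$. The corresponding vectors are taken over $P<t\le n$. By (A.1), eventually $|u_t^{[3]}|\le\mu^2T^{-\theta}$ for all $t\le T$, so $\|u^{[3]}\|^2=o(p)$.

*Step 1: $\|\Pi_Zu^{[1]}\|^2=O(p)$.* Write $\Pi_Zu^{[1]}=Zb$ and $Q=\|Zb\|^2$, and assume $Q>0$. Let $\mathbf B$ be the $2p\times p$ matrix whose columns are $b$, padded with zeros and shifted down by $0,\dots,p-1$ places. By (A.9), each diagonal entry of $\mathbf B'G\mathbf B$ is at most $b'G_p(s,n-1)b\le AQ$. Since $(I+TG^{-1})^{-1}\le G/T$,

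$$\det\Big(I+\frac TQ\mathbf B'\mathbf B\Big)\le\det\Big(I+TG^{-1}+\frac TQ\mathbf B\mathbf B'\Big)\le\det(I+TG^{-1})\det\Big(I+\frac{\mathbf B'G\mathbf B}Q\Big)\le A^p .$$

The matrix $\mathbf B_0=(I_p\ \ I_p)\mathbf B$ is circulant and satisfies $\mathbf B_0'\mathbf B_0\le2\mathbf B'\mathbf B$. Its singular values are the moduli of the discrete Fourier coefficients $\hat b_j$ of $b$. Hence $\prod_j(1+T|\hat b_j|^2/(2Q))\le A^p$.

Let $f_1,\dots,f_p$ be the real orthonormal Fourier basis, indexed so that $(f_j'b)^2\le2|\hat b_j|^2/p$. Using $1+xy\le(1+x)(1+y)$ for $x,y\ge0$, we obtain

$$\sum_j\log\{1+T(f_j'b)^2\}\le p\log(1+4Q/p)+Ap .\tag{A.15}$$

For $m\in\{0,1,2,\dots\}^p$ put $D_m=T\sum_je^{-m_j}f_jf_j'$ and $|m|=\sum_jm_j$. By Hoeffding's lemma, (A.4) applies with $M=Z'u^{[1]}/K$ and $V=Z'Z$. Take $D=D_m$ and $x=|m|+p$. The exceptional probabilities sum over $m$ to $(e-1)^{-p}$, which is summable over $p$, $P$ and $T$. By (A.14), eventually for all $m$,

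$$u^{[1]\prime}Z(Z'Z+D_m)^{-1}Z'u^{[1]}\le K^2(3|m|+Ap).$$

The left side is at least $2u^{[1]\prime}Zb-\|Zb\|^2-b'D_mb=Q-b'D_mb$. Choose $m_j=\lceil\log\{1+T(f_j'b)^2\}\rceil$. Then $b'D_mb\le p$, and (A.15) gives

$$Q/p\le1+K^2\{3\log(1+4Q/p)+A\}.$$

So $Q/p$ is bounded for fixed $K$.

*Step 2: the middle part.* Put $w_t=u_t^{[2]}$. Its conditional variance is at most $\nu=\mu^\alpha K^{2-\alpha}$, and $|w_t|\le|u_t|+\sigma_t$. Choose $a\in\{1,\frac12,\dots\}$ with $p/(4T)<a^2\le p/T$. Let $n_1$ be the first $t$ with $N_a(s,t-1)=4p$. This is a stopping time, and eventually $n_1\le n$ by (A.8). Moreover

$$\sum_{P<t\le n_1}\sigma_t^2\le\mu^2(4p+p_0+1)+a^2T,$$

so (A.1) gives $\sum_{P<t\le n_1}w_t^2=O(p)$.

Let $H_t$ be the Gram matrix of the rows of $Z$ up to time $t$. By (A.9), (A.14) and Lemma 2.1 with $\varepsilon=1$ and $L=p$, the matrix $H_{n_1}$ is eventually nonsingular and

$$\log(\det H_n/\det H_{n_1})\le Ap\ell_T,$$

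where $A$ does not depend on $K$.

For $t>n_1$ put $h_t=1-\det H_{t-1}/\det H_t$. Let $\hat w_t$ be the one-step least-squares prediction of $w_t$, and put $\xi_t=(1-h_t)\hat w_t$. Set $h_t=\xi_t=0$ if $t\le n_1$ or $H_{n_1}$ is singular. Both sequences are predictable, and $\sum h_t\le Ap\ell_T$. At time $t>n_1$ the explained sum of squares increases by

$$w_t^2-(1-h_t)(w_t-\hat w_t)^2\le h_tw_t^2+2w_t\xi_t-\xi_t^2 .$$

With $\lambda=T^{-2\theta}/4$, both

$$\exp\Big\{\lambda\sum h_t(w_t^2-2\nu)\Big\}\qquad\text{and}\qquad\exp\Big\{\lambda\sum(2w_t\xi_t-\xi_t^2)\Big\}$$

are supermartingales. For the first use $e^x\le1+2x$ on $[0,1]$, and for the second use Hoeffding's lemma. Each sum therefore exceeds $p$ with probability at most $e^{-\lambda p}$, which is summable over $p$, $P$ and $T$. It follows that

$$\|\Pi_Zu^{[2]}\|^2\le A\nu p\ell_T+O(p).$$

Let a superscript $\circ$ denote restriction to $P<t\le n$. Since $\nu\to0$ as $K\to\infty$, the three estimates together give $\|\Pi_Zu^\circ\|^2=o(p\ell_T)$.

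*Step 3: the explosive component and the end of the sample.* Write $v=\Pi_pu=Z_+b+v_{\rm e}$, with a new coefficient vector $b$ and $v_{\rm e}\in W_{\rm e}$. All eigenvalues of $(Z'Z)^{-1}Z_+'Z_+$ are at least 1, and by (A.14) their product is at most $A^p$. Hence $\|Z_+b\|\le A^p\|Zb\|$. By (A.13),

$$\|v_{\rm e}^\circ\|\le A\rho^{T-n}\|v_{\rm e}\|\le A\rho^{T-n}\big\{\|v\|+A^p(\|v\|+\|v_{\rm e}^\circ\|)\big\}.$$

Since $(T-n)/p\to\infty$ and $\|v\|^2=O(T)$, eventually $\|v_{\rm e}^\circ\|\le1/T$. Consequently

$$\|v\|^2=u'v\le\Big\{\|\Pi_Zu^\circ\|+\Big(\sum_{n<t\le T}u_t^2\Big)^{1/2}\Big\}(\|v\|+1)+1 .$$

The last sum is $O(p\ell_T^{1/4})$ by (A.1). Thus $\|v\|^2=o(p\ell_T)$. □
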